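# SLICED INVERSE REGRESSION CAN RECOVER SYMMETRIC DIRECTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Sliced Inverse Regression (SIR) is held to be blind to directions on which the response depends symmetrically. Yet Ferré and Yao (2003), in introducing its functional version, simulated such a model and recovered every direction. We show that the blindness depends on the slices. For a Gaussian regressor in a Hilbert space, we bound the error of their estimator from above and from below, and we characterize the models for which some slicing is consistent. We then prove that, with slices of a suitable common width, the unmodified estimator attains the rates of the functional linear model. This holds in the model they simulated, and in every single-index model with a continuous unbounded link and additive normal noise. In their model, a fixed number $S\ge3$ of equal-width slices is consistent if and only if the number of principal components is $o(\log n)$.

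## 1. INTRODUCTION

When a real response $Y$ is to be explained by a curve $X$, it is common to assume that only a few linear indexes of the curve matter:

$$Y=f(Z,\varepsilon),\qquad Z=((\beta_1,X),\dots,(\beta_K,X))', \tag{1.1}$$

where $\varepsilon$ is independent of $X$. The span of the $\beta_j$'s is the Effective Dimension Reduction (EDR) space. SIR (Li, 1991) estimates it from the means of $X$ within slices of the response. Ferré and Yao (2003) carried the method to Hilbert spaces by first projecting $X$ onto $k_n$ empirical principal components.

More recently, Lin, Zhao and Liu (2018) proved that SIR in $\mathbb R^p$ is consistent if and only if $p/n\to0$, and Chen et al. (2023) obtained the minimax rate in the functional case. These works use slices with equal counts. They also assume the *coverage condition*, that $\Lambda=\operatorname{var}E(Z|Y)$ is nonsingular.

Coverage fails when $f$ is even in an index uncorrelated with the others, and SIR is then regarded as inconsistent (Li, 1991; Cook and Weisberg, 1991). This has motivated other estimators, such as SAVE (Cook and Weisberg, 1991) and Principal Hessian Directions (Li, 1992). The choice of the slices is regarded as secondary. Both views are recorded in Li and Hsing (2010, Section 3.3).

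Now the model simulated by Ferré and Yao is

$$Y=\exp(Z_1)+\exp(|Z_2|)+\varepsilon, \tag{1.2}$$

with $\varepsilon$ normal and $X$ a Brownian motion. In their first example, $\beta_1$ and $\beta_2$ are two eigenfunctions of the covariance operator, so $Z_1$ and $Z_2$ are independent standard normal variables. Hence $E(Z_2|Y)=0$ and $\Lambda$ has rank one. Nevertheless, they report an almost perfect estimation of both functions. This raises the question that we study: **can SIR be consistent for a direction which is absent from the inverse regression curve?**

It can, for the following reason. Put $W_s=n_s^{-1/2}\sum_{i\in s}Z_i$, where $n_s$ is the size of slice $s$ and $Z_i$ is the index vector of observation $i$. If $E(u'Z|Y)=0$ for a unit vector $u$, then

$$E\Big(\sum_s(u'W_s)^2\,\Big|\,Y_1,\dots,Y_n\Big)=\sum_s\frac1{n_s}\sum_{i\in s}\operatorname{var}(u'Z_i|Y_i).$$

Every slice has the same weight, whatever its size. With equal counts, the conditional variances average to one, as they do for a direction unrelated to $Y$. With equal widths, the sparse slices in the tails gain weight, and there the conditional variance may be large. The sampling noise of the slice means then identifies the direction.

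It is known that conditional variances enter this noise. They appear as a bias in Hsing and Carroll (1992) and Zhu and Ng (1995), and in the null law of dimension tests in Bura and Cook (2001). It is also known that second moments of $X$, weighted by a function of $Y$, reveal symmetric directions (Li, 1992; Mondelli and Montanari, 2019; Kovačević, Zhang and Mondelli, 2025). Chen and Meka (2020) use the large responses for that purpose. To our knowledge, the consistency of SIR itself without coverage is new.

In Section 2, we reduce the error of the estimator, for arbitrary slices, to a single statistic, and we obtain the exact condition which replaces coverage. Section 3 deals with slices of equal width and with rates. In Section 4, we return to model (1.2). The proofs are in the Appendix.

## 2. FUNCTIONAL SIR WITH ARBITRARY SLICES

Let $H$ be a separable Hilbert space, of finite or infinite dimension. Throughout, $X$ is centered and Gaussian in $H$. Its covariance operator $\Gamma$ is injective, with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ and orthonormal eigenvectors $V_j$. We put $\|v\|_\Gamma^2=(\Gamma v,v)$. The dimension $K$ is known and the $\beta_j$'s are $\Gamma$-orthonormal, so that $Z\sim N(0,I_K)$. Their span is $\mathcal B$.

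We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. A *slicing* is any partition of $\{1,\dots,n\}$ into $S_n$ nonempty groups which is determined by $Y_1,\dots,Y_n$. With $\bar X_s$ the mean of slice $s$, let

$$\Gamma_n=\frac1n\sum_i(X_i-\bar X)\otimes(X_i-\bar X),\qquad \Gamma_{en}=\sum_s\frac{n_s}n(\bar X_s-\bar X)\otimes(\bar X_s-\bar X).$$

Let $k=k_n$ be nonrandom, with $K<k\le\dim H$, and let $\hat\Pi$ project onto the first $k$ eigenvectors of $\Gamma_n$. The estimator $\hat{\mathcal B}$ of Ferré and Yao is spanned by the eigenvectors of $(\hat\Pi\Gamma_n\hat\Pi)^+\Gamma_{en}$ associated with its $K$ largest eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_K$. When $k=\dim H$, it is ordinary SIR. We measure the error on the indexes by

$$D_n=\max_{\beta\in\mathcal B,\ \|\beta\|_\Gamma=1}\ \min_{v\in\hat{\mathcal B}}\|\beta-v\|_\Gamma ,$$

and *consistency* means $D_n\to_p0$. We write $D_n'$ for the same quantity in the norm of $H$. The truncation bias is measured by $B_n=\alpha_k\sum_{j\le K}\|(I-\hat\Pi)\beta_j\|^2$. Our assumptions are:

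(A-1) $k+\alpha_k^{-1}\sum_{j>k}\alpha_j=o(n)$,

(A-2) $B_n\to_p0$,

(A-3) $P(K<S_n\le n/2)\to1$.

(A-1) holds if $n\alpha_k\to\infty$ and, for the Brownian motion, whenever $k=o(n)$. (A-2) holds if $k\to\infty$ or $k=\dim H$. It also holds, with $B_n=O_p(1/n)$, if $k$ is fixed, $\alpha_k>\alpha_{k+1}$ and $\mathcal B\subset\operatorname{span}(V_1,\dots,V_k)$.

Let $\rho_n$ be the smallest eigenvalue that SIR would give if it were applied to the true indexes, and define

$$\rho_n=\min_{\beta\in\mathcal B\setminus\{0\}}\frac{(\Gamma_{en}\beta,\beta)}{(\Gamma_n\beta,\beta)},\qquad \Delta_n=\Big(\sqrt{(n-1)\rho_n}-\sqrt{S_n-1}\Big)_+,\qquad R_n=\frac{k}{k+\Delta_n^2}.$$

We write $\asymp_p$ when each side is $O_p$ of the other.

**Theorem 2.1.** *Assume (A-1), (A-2) and (A-3).*

*(i) $D_n^2=O_p(R_n+B_n)$ and $\alpha_kD_n'^2=O_p(R_n+B_n)$.*

*(ii) For every $c>0$, $R_n1_{\{\rho_n\le1-c\}}=O_p(D_n^2+B_n)$.*

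*(iii) The estimator is consistent if and only if $\Delta_n^2/k\to_p\infty$.*

*(iv) If $\hat R_n$ is defined as $R_n$, with $\hat\lambda_K$ in place of $\rho_n$, then $\hat R_n\asymp_pR_n$.*

**Remark 1** The bias is added to $R_n$ and is not divided by an eigenvalue gap. This matters here, since $\rho_n$ may be as small as $(\log n)/n$. Part (iv) gives a computable indicator of the order of the error, up to $B_n$. Ferré and Yao noted the lack of a computable criterion in their Remark 5.

The classical view is correct for the classical slices.

**Theorem 2.2.** *If $\Lambda$ is singular, then*
$$\Delta_n\le\sqrt{n/\min_sn_s}-\sqrt{S_n}+O_p(1).$$
*Under (A-1)–(A-3), the estimator is therefore inconsistent for a fixed finite partition of the real line, and for any number of slices with equal counts.*

For general slices, coverage gives way to a weaker condition:

(C) There is no nonzero positive semidefinite $K\times K$ matrix $A$ such that, almost surely, $A\,E(Z|Y)=0$ and $E(Z'AZ|Y)=\operatorname{tr}A$.

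**Theorem 2.3.** *Assume (A-1) and (A-2). There is a slicing satisfying (A-3) for which the estimator is consistent if and only if (C) holds. In that case, the slices can be taken to be blocks of consecutive order statistics such that $P(\Delta_n^2\ge cn)\to1$ for some $c>0$.*

**Remark 2** For $K=1$, (C) fails only if $E(Z|Y)=0$ and $E(Z^2|Y)=1$. Suitably sliced, SIR thus recovers exactly the single-index models that SAVE identifies. For $K\ge2$ the two classes differ: if $Y=Z_1/Z_2$, then $A=I$ violates (C), although $\operatorname{var}(Z|Y)$ varies in every direction.

## 3. ESTIMATION WITH SLICES OF EQUAL WIDTH

The slicing of Theorem 2.3 is built from the model. In many cases a regular grid is enough. In this section the slices are the nonempty cells $[jh_n,(j+1)h_n)$, $j\in\mathbb Z$. We use the following condition on the tails.

(T) $|Y|$ has a positive continuous density on a half-line. Moreover, there is $p_0>0$ such that, for every $M$ and all $y$ large enough,
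$$\inf_{|u|=1}P\big(|u'Z|\ge M\,\big|\,|Y|=y\big)\ge p_0 .$$

**Theorem 3.1.** *Assume (T) and fix $h_0>0$. There is $t_0$ such that, if $t_0/n\le h_n\le h_0$, then (A-3) holds, $S_n\to_p\infty$ and*
$$P\big(\Delta_n^2\ge S_n\ge h_0/h_n\big)\to1 .$$
*Hence, under (A-1) and (A-2), $D_n^2=O_p(k/S_n+B_n)$.*

**Corollary 3.2.** *Let $Y=g(Z)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, and $g$ is continuous and unbounded. Then (T) holds, and Theorem 3.1 applies, if $K=1$. The same is true for any $K$ if $|g|$ is invariant under a group of orthogonal matrices acting irreducibly on $\mathbb R^K$.*

This covers $g(z)=z^2$, $g(z)=\sum_j z_j^4$ and $g(z)=z_1z_2\cdots z_K$ with $K\ge2$, for all of which $\Lambda=0$. In $\mathbb R^p$, ordinary SIR is consistent in these models for any fixed width. It is $\sqrt n$-consistent for $h_n=t/n$ with $t\ge t_0$.

We turn to the rates in infinite dimension. Let $a>1$ and $b>1/2$, and assume

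$$\alpha_j\asymp j^{-a},\qquad |(\beta_l,V_j)|\le C_0\,j^{-b}\quad(l\le K,\ j\ge1). \tag{3.1}$$

**Theorem 3.3.** *Assume (3.1) and take $k\asymp n^{1/(a+2b)}$. Use either the slicing of Theorem 2.3 under (C), or the width $h_n=t/n$, $t\ge t_0$, under (T). Then, uniformly over the $\beta_l$'s satisfying (3.1),*
$$D_n^2=O_p\big(n^{-(a+2b-1)/(a+2b)}\big),\qquad D_n'^2=O_p\big(n^{-(2b-1)/(a+2b)}\big).$$
*Suppose that $Y=g(Z)+\varepsilon$ with nondegenerate normal noise, that $|g(z)-g(\tilde z)|\le Ce^{C(|z|+|\tilde z|)}|z-\tilde z|$, and that $C_0$ is large enough. Then both rates are minimax, even if $g$ and $\Gamma$ are known.*

**Remark 3** The second rate is that of the functional linear model (Hall and Horowitz, 2007). Chen et al. (2023) reach it with functional SIR assuming coverage, $\alpha_j-\alpha_{j+1}\ge cj^{-a-1}$ and $b>a/2+1$. Theorem 3.3 needs none of these three conditions. On the other hand, it needs $X$ to be Gaussian, which they do not assume.

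**Remark 4** The constant $t_0$ depends on the model. The width $h_n=t_n/n$, with $t_n\to\infty$ arbitrarily slowly, does not, and it loses at most the factor $t_n$ in these bounds.

## 4. THE SIMULATED MODEL

We come back to (1.2), with $Z\sim N(0,I_2)$ and $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$. We also consider the simplest practical rule, which cuts $[\min Y_i,\max Y_i]$ into a fixed number $S$ of intervals of equal length.

**Theorem 4.1.** *(i) Model (1.2) satisfies (T).*

*(ii) In model (1.2), with a fixed number $S\ge3$ of equal intervals,*
$$\Delta_n^2/\log n\to_d\tfrac43\,\chi^2_{S-2}.$$

*(iii) Let $K=1$ and $Y=g(Z)+\varepsilon$, where $g$ is an even polynomial of degree $q\ge2$. With a fixed number $S\ge2$ of equal intervals,*
$$\Delta_n^2/\log n\to_d2\sum_{s=1}^{S-1}(s/S)^{2/q}N_s^2,$$
*where the $N_s$ are independent standard normal variables.*

*In (ii) and (iii), under (A-1) and (A-2),*
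$$D_n^2+B_n\asymp_p\frac{k}{k+\log n}+B_n,$$
*and the estimator is consistent if and only if $k=o(\log n)$.*

In the first example of Ferré and Yao, $k=3$ and $B_n=O_p(1/n)$. The same estimator then behaves in three ways.

| Slices | Error $D_n$ |
|---|---|
| any number, with equal counts | does not tend to $0$ |
| a fixed number $S\ge3$, of equal width | exact order $(\log n)^{-1/2}$ |
| width $t/n$, with $t\ge t_0$ | $O_p(n^{-1/2})$ |

**Remark 5** Ferré and Yao do not say how their slices were formed, and they tuned $S$ and $k$ with the true directions at hand. We therefore make no claim about their particular sample. What is proved is that, for large $n$, their finding is the typical outcome with equal widths, whereas equal counts cannot produce it reliably.

## 5. APPENDIX

We abbreviate "with probability tending to one" by w.h.p. For a subspace $U$, $\Pi_U$ is the orthogonal projector onto it. For subspaces of equal dimension, $d(U,U')=\|\Pi_U-\Pi_{U'}\|$ is the sine of their largest principal angle.

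### 5.1. Proof of Theorem 2.1.

*Step 1: passage to the sample space.* Let $N=n-1$ and let $\mathbb E$ be the space of centered vectors of $\mathbb R^n$. Orthogonal complements are taken in $\mathbb E$. Define $J:H\to\mathbb E$ by $Jv=n^{-1/2}((v,X_i-\bar X))_{i\le n}$. Let $P$ project onto the vectors of $\mathbb E$ which are constant on each slice. Then $P$ has rank $S_n-1$, $\Gamma_n=J^*J$ and $\Gamma_{en}=J^*PJ$.

Put $\mathcal Z=J\mathcal B$ and $U=J\hat\Pi H$. The space $U$ is spanned by the first $k$ eigenvectors of $JJ^*$, whose nonzero eigenvalues $\hat\alpha_j$ are almost surely simple. The compression $P_U$ of $P$ to $U$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_k$, and its first $K$ eigenvectors span $\hat{\mathcal Z}=J\hat{\mathcal B}$.

For $n$ centered Gaussian observations with covariance $\Sigma$, Koltchinskii and Lounici (2017) prove that
$$E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n\big).$$
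Empirical centering adds at most $\operatorname{tr}\Sigma/n$. We apply this to $(\Gamma+\alpha_k)^{-1/2}X$, whose covariance has norm at most one and trace $o(n)$ by (A-1). We get $\eta_n\to_p0$ such that

$$\big|\,\|Jv\|^2-\|v\|_\Gamma^2\big|\le\eta_n(\|v\|_\Gamma^2+\alpha_k\|v\|^2)\quad\text{for all }v\in H. \tag{5.1}$$

By the min-max principle, $\hat\alpha_k\ge\alpha_k/2$ and $\hat\alpha_{k+1}\le2\alpha_k$ w.h.p.

Let $\beta\in\mathcal B$ with $\|\beta\|_\Gamma=1$. Uniformly in $\beta$, we have $\|J\beta\|\to_p1$ and, w.h.p., $\|J(I-\hat\Pi)\beta\|^2\le2B_n$. Thus
$$\omega:=\max_{z\in\mathcal Z,\ \|z\|=1}\operatorname{dist}(z,U)\quad\text{satisfies}\quad\omega^2\le3B_n\ \text{ w.h.p.}$$
If $v\in\beta+\hat\Pi H$, then $\|Jv\|^2\ge\hat\alpha_k\|\hat\Pi v\|^2$, so that w.h.p.

$$\alpha_k\|v\|^2\le2\|Jv\|^2+B_n. \tag{5.2}$$

By (5.1), $\|Jv\|^2+B_n$ and $\|v\|_\Gamma^2+B_n$ then differ by a factor of at most $2$.

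Since $\omega<1$ w.h.p., $U$ is the orthogonal sum of $U_1=\Pi_U\mathcal Z$, of dimension $K$, and $U_2=U\cap\mathcal Z^\perp$. Moreover $d(U_1,\mathcal Z)=\omega$. With $\delta=d(\hat{\mathcal Z},U_1)$, we have obtained

$$D_n^2+B_n\asymp_p\delta^2+B_n,\qquad \alpha_kD_n'^2=O_p(\delta^2+B_n). \tag{5.3}$$

*Step 2: invariance.* Let $\mathcal F=\sigma(Z_i,Y_i;\ i\le n)$. The residuals $X_i-\sum_jZ_{ij}\Gamma\beta_j$ are i.i.d. Gaussian and independent of $\mathcal F$. Given $\mathcal F$, the law of $J$, and hence that of $U$, is therefore invariant under the isometries of $\mathbb E$ which fix $\mathcal Z$ pointwise. Put $\mathcal E=\Pi_{\mathcal Z^\perp}U$, which contains $U_2$. It follows that:

(a) given $\mathcal F$ and its dimension, which is at most $k$, $\mathcal E$ is a uniformly distributed subspace of $\mathcal Z^\perp$;

(b) given $\mathcal F$ and $U_1$, $U_2$ is a uniformly distributed subspace of $(\mathcal Z+U_1)^\perp$ of dimension $k-K$.

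Let $\tau^2=(S_n-1)/N$, which is below $1/2$ w.h.p., and let $r=\sqrt{\rho_n}$. Then $\Delta_n=\sqrt N(r-\tau)_+$, and $r$ is the minimum of $\|Pz\|$ over the unit vectors of $\mathcal Z$.

Fix $\epsilon>0$. We claim that there is a constant $\theta$ such that, with $\gamma=\theta\sqrt{k/N}$ and $n$ large, the following holds with probability at least $1-\epsilon$:

$$\|\Pi_{\mathcal E}Pz\|\le\gamma\|Pz\|\quad(z\in\mathcal Z),\qquad \big|\,\|Pe\|-\tau\big|\le\gamma\quad(e\in\mathcal E,\ \|e\|=1). \tag{5.4}$$

The first part follows from Markov's inequality, since (a) gives $E\|\Pi_{\mathcal E}\Pi_{P\mathcal Z}\|_{HS}^2\le Kk/(N-K)$.

For the second part, let $P_-$ and $P_+$ project onto $\operatorname{Im}P\cap\mathcal Z^\perp$ and $\Pi_{\mathcal Z^\perp}\operatorname{Im}P$. Their ranks are within $K$ of $S_n-1$, and $\|P_-e\|\le\|Pe\|\le\|P_+e\|$ on $\mathcal Z^\perp$. By (a), we can realize $\mathcal E$ inside the range of a standard Gaussian matrix $G:\mathbb R^k\to\mathcal Z^\perp$. An $m\times k$ standard Gaussian matrix maps all unit vectors to vectors whose norm is within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Applying this to $G$, $P_-G$ and $P_+G$ proves the claim.

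From now on we work on the event (5.4), and we use $\gamma\to0$ and $\omega\to_p0$. Write a unit vector of $U$ as $x=z+e$, with $z\in\mathcal Z$ and $e\in\mathcal E$. By (5.4), $\|\Pi_{\mathcal E}(P-\tau^2)\Pi_{\mathcal E}\|\le\gamma(2\tau+\gamma)$ and $\|Pz\|\le\|Px\|+\tau+\gamma$. Hence

$$\|\Pi_{\mathcal E}(P-\tau^2)x\|\le\gamma(\|Px\|+3\tau+2\gamma), \tag{5.5}$$

$$\big|\,\|Px\|^2-\tau^2-(\|Pz\|^2-\tau^2\|z\|^2)\big|\le\gamma(2\|Pz\|+2\tau+\gamma). \tag{5.6}$$

In particular, if $P_Ux=t^2x$ with $t\ge0$, then

$$|t^2-\tau^2|\,\|\Pi_{U_2}x\|\le\gamma(t+3\tau+2\gamma). \tag{5.7}$$

*Step 3: parts (i) and (iv).* Let $\ell$ be the minimum of $\|Px\|$ over the unit vectors of $U_1$. The vectors $x\in U$ whose component $z$ is proportional to a minimizer defining $r$ form a subspace of codimension at most $K-1$. By (5.6) and the min-max principle,

$$\ell\le\hat\lambda_K^{1/2}\le\max(r,\tau)+2\gamma. \tag{5.8}$$

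Suppose that $r-\tau\ge12\gamma$. For a unit $x\in U_1$, we have $\|z\|^2\ge1-\omega^2\ge1/2$ and $r_x:=\|Pz\|/\|z\|\ge r$. Then (5.6) gives
$$\|Px\|^2-\tau^2\ge\tfrac12(r_x^2-\tau^2)-3\gamma(r_x+\tau)\ge\tfrac14(r^2-\tau^2).$$
By concavity of the square root, $\ell-\tau\ge(r-\tau)/4$. Together with (5.8), this proves (iv).

In the same case, each of the first $K$ eigenvectors of $P_U$ has $t\ge\ell\ge\gamma$. So (5.7) yields $\|\Pi_{U_2}x\|\le3\gamma/(t-\tau)\le12\gamma/(r-\tau)$. In all cases, therefore,
$$\delta\le\min\big\{1,\ 12\sqrt K\gamma/(r-\tau)_+\big\}.$$
Thus $\delta^2=O_p(R_n)$, and (5.3) gives (i).

*Step 4: parts (ii) and (iii).* After changing $c$, we may suppose that $r\le1-c$ with $c\le1/4$. Then $\ell\le1-c/2$ by (5.8). We also have $\ell>0$ almost surely. Indeed, the unconditional law of $U_1$ is rotation invariant, and there are finitely many possible projectors $P$, each of rank at least $K$.

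Let $x_*\in U_1$ attain $\ell$ and put $\zeta=\Pi_{U_2}Px_*$, so that $(P_U-\ell^2)x_*=\zeta$. We first bound $\|\zeta\|$ from below. Let $\psi$ be the projection of $Px_*$ onto $(\mathcal Z+U_1)^\perp$ and let $U_3=(\mathcal Z+U_1)\cap U_1^\perp$. Then
$$\|\psi\|^2=\ell^2-\ell^4-\|\Pi_{U_3}Px_*\|^2 .$$
A unit vector $w\in U_3$ is the sum of a vector of $\mathcal Z$ of norm at most $\omega$ and a vector of $\mathcal E$. By (5.4), $|(w,Px_*)|\le\ell\|Pw\|\le\ell(\omega+\tau+\gamma)\le3\ell/4$. Since $w\perp x_*$, (5.5) also gives $|(w,Px_*)|\le\omega+6\gamma$. Using the first bound if $\ell\le1/2$, and the second otherwise, we get $\|\psi\|^2\ge c\ell^2/4$.

Now $\zeta=\Pi_{U_2}\psi$, and $\psi$ is determined by $\mathcal F$ and $U_1$. By (b), $\|\zeta\|^2/\|\psi\|^2$ is a Beta variable with parameters $(k-K)/2$ and at most $N/2$. Since $k-K\ge k/(K+1)$, there is a constant $c_1>0$ such that, outside a further event of probability $\epsilon$,

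$$\|\zeta\|\ge c_1\gamma\ell. \tag{5.9}$$

Suppose that $\delta\le1/2$, since otherwise there is nothing to prove. Let $Q=\Pi_U-\Pi_{\hat{\mathcal Z}}$, which commutes with $P_U$. Then $\|Qx_*\|\le\delta$ and $\|Q\zeta\|\ge\frac{\sqrt3}2\|\zeta\|$. The vector $y=x_*-Qx_*$ belongs to $\hat{\mathcal Z}$, so
$$\tfrac34(\hat\lambda_K-\ell^2)\le(y,(P_U-\ell^2)y)=(y,\zeta)=-(Qx_*,\zeta)\le\tfrac12\|\zeta\|.$$
From $Q\zeta=(P_U-\ell^2)Qx_*$ we deduce
$$\tfrac{\sqrt3}2\|\zeta\|\le\delta\max\big(\tfrac23\|\zeta\|,\ \ell^2-\hat\lambda_k\big).$$
The maximum must be its second term. With $t=\hat\lambda_k^{1/2}\le\ell$, this gives $\|\zeta\|\le4\delta\ell(\ell-t)$.

The last eigenvector $x$ of $P_U$ has $\|\Pi_{U_2}x\|\ge\sqrt3/2$. If $\tau\ge\gamma$, (5.7) then gives $t\ge\tau-6\gamma$, and this is trivial if $\tau<\gamma$. With (5.8) and (5.9), we conclude that
$$c_1\gamma\le4\delta\big((r-\tau)_++8\gamma\big).$$
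So $\delta^2$ is at least a constant times $R_n$, and (5.3) gives (ii).

Finally, when $\rho_n>0.9$, $\Delta_n^2$ is at least a constant times $n$, so that $R_n=O(k/n)$. Hence (iii) follows from (i) and (ii). □

### 5.2. Proof of Theorems 2.2 and 2.3.

Let $G_n=\sum_sW_sW_s'$. The between-slice sum of squares of the $Z_i$ is $G_n-n\bar Z\bar Z'=G_n+O_p(1)$. Their empirical covariance is $I+O_p(n^{-1/2})$, and $G_n=O_p(n)$. Therefore, for every slicing,

$$\Delta_n=\big(\lambda_{\min}(G_n)^{1/2}-\sqrt{S_n}\big)_++O_p(1). \tag{5.10}$$

Let $P_0$ be the projector of $\mathbb R^n$ which averages within slices, and put $\nu=n/\min_sn_s$. For a unit vector $u$, write $u'Z_i=\mu_i+\xi_i$ with $\mu_i=E(u'Z_i|Y_i)$. Then $u'G_nu=\|P_0(\mu+\xi)\|^2$.

Given the responses, the $\xi_i$ are independent and centered, with variances $v_i$ such that $Ev_i^2\le3$. The off-diagonal part of $\|P_0\xi\|^2$ is conditionally centered, with conditional variance at most $2\sum_sn_s^{-2}(\sum_{i\in s}v_i)^2\le2(\nu/n)\sum_iv_i^2$. Thus

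$$\|P_0\xi\|^2=\sum_s\frac1{n_s}\sum_{i\in s}\xi_i^2+O_p(\sqrt\nu). \tag{5.11}$$

If $\Lambda u=0$, then $\mu=0$, and (5.11) gives $u'G_nu\le\nu+O_p(\sqrt\nu)$. With (5.10), this proves the inequality of Theorem 2.2. For a fixed partition $\nu=O_p(1)$, and for equal counts $\nu=S_n$. In both cases $\Delta_n=O_p(1)$, and Theorem 2.1(iii) applies.

*Necessity of (C).* Let $A$ violate (C), with $\operatorname{tr}A=1$. Given the responses, the variables $W_s'AW_s$ are independent and nonnegative, with mean one. Feige (2006, Theorem 1) proves that the sum of $S$ such variables is less than $S+1$ with probability at least $1/13$. Since $\lambda_{\min}(G_n)\le\sum_sW_s'AW_s$, (5.10) shows that $\Delta_n$ does not tend to infinity in probability.

*Sufficiency of (C).* Let $\Sigma(Y)=\operatorname{var}(Z|Y)$. For a step function $w$, put $M_w=E[w(Y)(\Sigma(Y)-I)]$. We claim that some $M_w$ is positive definite on $\ker\Lambda$.

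If not, the restrictions of the $M_w$ to $\ker\Lambda$ form a linear space of quadratic forms which misses the open cone of positive definite forms. By separation, there is a nonzero positive semidefinite $A$, with range in $\ker\Lambda$, such that $\operatorname{tr}(AM_w)=0$ for all $w$. Then $AE(Z|Y)=0$ and $E(Z'AZ|Y)=\operatorname{tr}(A\Sigma(Y))=\operatorname{tr}A$, contrary to (C).

Since $M_1=-\Lambda$, we may add a constant to $w$ and assume $w>0$. Fix $t>0$. On each interval where $w$ is constant, group the ordered responses into consecutive blocks of size $m(y)=\lceil t/w(y)\rceil$, leaving at most one incomplete block. Then $S_n/n\to_pE[1/m(Y)]$.

A step function of $Y$ is nonconstant on only a bounded number of blocks, and step functions are dense in $L^2$. Hence $\|(I-P_0)\mu\|^2=o_p(n)$, and
$$u'G_nu=\|\mu\|^2+2\mu'\xi+\|P_0\xi\|^2+o_p(n).$$
By (5.11) and the law of large numbers,
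$$\frac{G_n-S_nI}{n}\to_p\Lambda+E\,\frac{\Sigma(Y)-I}{m(Y)}.$$
As $t\to\infty$, the limit is $\Lambda+t^{-1}M_w+O(t^{-2})$. For $t$ large it is positive definite, as its Schur complement on $\ker\Lambda$ shows, and (A-3) holds. Then (5.10) gives $\Delta_n^2\ge cn$ w.h.p., and Theorem 2.1(iii) gives consistency. □

### 5.3. Proof of Theorem 3.1 and Corollary 3.2.

We need a lower bound for a sum which holds for any number of terms.

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. with $P(|\xi_1|\ge M)\ge p>0$, where $M>0$. Then*
$$P\big(|\xi_1+\dots+\xi_m|\ge pM\sqrt m/100\big)\ge p/100 .$$

*Proof.* Suppose not. Let $\phi$ be the characteristic function of $\xi_1$ and let $T=1/(M\sqrt m)$. On $[0,T]$ we have $|\phi^m-1|\le0.03p$. The continuous logarithm of $\phi$ thus satisfies $m|\log\phi|\le0.06p$, and so $|1-\phi|\le0.12p/m$. Average the real part over $[0,T]$ and use $1-(\sin x)/x\ge\min(1,x^2)/7$. This gives $p/(7m)\le0.12p/m$, which is false. □

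We now follow the small-ball method of Koltchinskii and Mendelson (2015). Write $h=h_n$. Choose $M$ such that $(p_0M/200)^2p_0^2/800\ge54$. Then choose $y_0\ge h_0$ such that (T) applies on $[y_0,\infty)$ and $P(|Y|\ge y_0)<1/4$. For $j\ge y_0/h$, we call the cell $I_j=[jh,(j+1)h)$ and its mirror image a *pair*. Let $T_n$ be the number of occupied pairs, so that
$$T_n\le S_n\le2T_n+4y_0/h .$$

The interval $[y_0,7y_0]$ contains at least $4y_0/h$ cells $I_j$. Take $t_0\ge16y_0$ so large that the density of $|Y|$ is at least $1/t_0$ there. Each of these pairs is occupied with probability at least $1-e^{-1}$, so $ET_n\ge2y_0/h$.

Furthermore $ET_n\to\infty$. This is clear along subsequences where $h\to0$. Where $h$ is bounded below, each pair in a given bounded range is occupied w.h.p., and that range is arbitrary.

The occupation indicators are negatively correlated, so $\operatorname{var}T_n\le ET_n$. Hence $T_n\to_p\infty$ and, w.h.p., $y_0/h\le T_n\le S_n\le6T_n$. Also $S_n\le n/4+\#\{i:|Y_i|\ge y_0\}\le n/2$ w.h.p., which gives (A-3).

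Let $\mathcal G$ record which pair, if any, contains each $Y_i$. Let $W_j^+$ and $W_j^-$ be the vectors $W_s$ of the two cells of pair $j$, set to zero for an empty cell. Given $\mathcal G$, the couples $(W_j^+,W_j^-)$ are independent.

Fix a unit vector $u$ and an occupied pair $j$. By (T), one of its cells, say $I$, satisfies
$$P\big(|u'Z|\ge M,\ Y\in I\,\big|\,|Y|\in I_j\big)\ge p_0/2 .$$
So $I$ is occupied with conditional probability at least $p_0/2$, and $P(|u'Z|\ge M\,|\,Y\in I)\ge p_0/2$. Applying Lemma 5.1 given the members of $I$, we get
$$P\big(\max_\pm|u'W_j^\pm|\ge p_0M/200\,\big|\,\mathcal G\big)\ge p_0^2/400 .$$

As $u$ varies, these events are unions of four half-spaces of $\mathbb R^{2K}$, so they form a Vapnik–Chervonenkis class. Symmetrization and Sauer's lemma require independence only. They show that the number of pairs realizing the event is within $O_p(\sqrt{T_n\log T_n})$ of its conditional mean, uniformly in $u$. Thus, w.h.p.,
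$$\lambda_{\min}(G_n)\ge(p_0M/200)^2\,p_0^2\,T_n/800\ge9S_n .$$
By (5.10), $\Delta_n\ge\sqrt{S_n}$ w.h.p. With Theorem 2.1(i), this proves Theorem 3.1.

For the corollary, let $\varphi_\sigma$ be the density of $\varepsilon$. Given $Z=z$, the density of $|Y|$ is $\varphi_\sigma(y-|g(z)|)+\varphi_\sigma(y+|g(z)|)$. So $|Y|$ has a positive continuous density.

Fix $M'$ and let $g_0=\max_{|z|\le M'}|g(z)|$. Choose $g_1$ such that $p=P(g_0+1\le|g(Z)|\le g_1)>0$. For $y\ge g_1$,
$$P\big(|Z|\le M'\,\big|\,|Y|=y\big)\le\frac{2\varphi_\sigma(y-g_0)}{p\,\varphi_\sigma(y-g_0-1)},$$
and this tends to zero as $y\to\infty$.

The conditional law of $Z$ is invariant under the group, which is taken trivial if $K=1$. By irreducibility, the conditional mean of $ZZ'/|Z|^2$ is $I/K$. Hence $(u'Z)^2\ge|Z|^2/(2K)$ with conditional probability at least $1/(2K)$. So (T) holds with $p_0=1/(4K)$. □

### 5.4. Proof of Theorem 3.3.

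Assumptions (A-1)–(A-3) hold and $R_n=O_p(k/n)$. By Theorem 2.1(i), it is enough to prove that $B_n=O_p(k/n)$.

Choose $m\asymp k$ with $\alpha_m\ge4\alpha_k$. Let $\Pi$ project onto $V_1,\dots,V_m$, and let $\hat Q=I-\hat\Pi$. Since $\hat Q$ commutes with $\Gamma_n$,
$$\hat Q\Pi=(\hat Q\Gamma_n)(\hat Q\Pi)(\Gamma^{-1}\Pi)-\hat Q(\Gamma_n-\Gamma)\Gamma^{-1}\Pi .$$
W.h.p. $\|\hat Q\Gamma_n\|=\hat\alpha_{k+1}\le\alpha_m/2$, and then $\|\hat Q\Pi\|\le2\|(\Gamma_n-\Gamma)\Gamma^{-1}\Pi\|_{HS}$. Gaussian fourth moments give $E\|(\Gamma_n-\Gamma)V_j\|^2\le C\alpha_j/n$. Hence $\|\hat Q\Pi\|^2=O_p(k^{a+1}/n)$, and
$$\|\hat Q\beta_l\|^2\le2\|\hat Q\Pi\|^2\|\beta_l\|^2+2\|(I-\Pi)\beta_l\|^2=O_p(k^{a+1}/n+k^{1-2b}).$$
The two terms have the same order, so $B_n=O_p(k/n)$. The law of $\Delta_n$ and all the constants above are free of the $\beta_l$'s, which gives the uniformity.

The lower bound is the usual hypercube argument. Take $\beta_l=\alpha_l^{-1/2}V_l$ for $l<K$, and
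$$\beta_K=c_n\alpha_K^{-1/2}V_K+c\,k^{-b}\sum_{j=k+1}^{2k}\pm V_j ,$$
where $c_n\to1$ makes $\|\beta_K\|_\Gamma=1$. There are at least $2^{k/8}$ sign patterns at mutual Hamming distance at least $k/8$ (Tsybakov, 2009, Lemma 2.9). The squared distances between the corresponding spaces are of order $c^2k^{1-2b}$ in $H$, and $c^2k^{1-a-2b}$ for $\|\cdot\|_\Gamma$.

By the Cauchy–Schwarz inequality and the condition on $g$, the Kullback divergence between two samples is
$$\frac n{2\sigma^2}E\big(g(Z)-g(\tilde Z)\big)^2\le Cn\|\beta_K-\tilde\beta_K\|_\Gamma^2\le C'c^2k .$$
For $c$ small, Fano's inequality gives both lower bounds. □

### 5.5. Proof of Theorem 4.1.

*The tail of model (1.2).* Let $p$ be the density of $Y$ and $p_1$ the standard lognormal density. The density of $e^{|Z_2|}$ is $2p_1$ on $(1,\infty)$. As $y\to\infty$, we have $p_1(y+O(\sqrt y))\sim p_1(y)$ and $p_1(y/3)\le y^Cp_1(y)$. Each of the three terms of (1.2) exceeds $\sqrt y/2$ with probability $o(y^{-C})$. When $Y=y$, one of the terms is at least $y/3$. Conditioning on the other two, we get
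$$p(y)\le3\big[p_1(y-\sqrt y)+p_1(y/3)\,o(y^{-C})\big]+\varphi_\sigma(y/3)=(3+o(1))\,p_1(y).$$

For fixed $M$, the events $\{|Z_2|,|\varepsilon|\le M\}$ and $\{|Z_1|,|\varepsilon|\le M\}$ are incompatible when $Y$ is large. They have a common probability $\pi_M$, which tends to one with $M$. Their contributions to $p(y)$ are equivalent to $\pi_Mp_1(y)$ and $2\pi_Mp_1(y)$. Hence $p\sim3p_1$ and, given $Y=y\to\infty$,

$$Z/\log y\to_d\text{ the uniform law on }\{(1,0),(0,1),(0,-1)\}. \tag{5.12}$$

Since $p(-y)\le\varphi_\sigma(y)=o(p(y))$, condition (T) holds with $p_0=1/4$. This is (i).

Let $\bar F(y)=P(Y>y)$, so that $\bar F(y)\sim3P(Z_1>\log y)$. This function is rapidly varying: $\bar F(cy)/\bar F(y)\to0$ for every $c>1$. So (5.12) also holds given $Y>y$. The moments up to order four converge too, because $E(|Z|^4;|Z|>2\log y)=o(\bar F(y))$.

*The tail of the polynomial model.* Changing the sign of $Y$ if needed, let the leading coefficient of $g$ be $c>0$, and put $z_y=(y/c)^{1/q}$. For every $\eta>0$, $-\log P(|\varepsilon|>\eta y)$ is of order $y^2$, whereas $z_y^2=O(y)$. Hence $\log\bar F(y)\sim-z_y^2/2$, and $\bar F$ is rapidly varying. It follows that $P(Y>y,\ |Z|<(1-\eta)z_y)$ and $E(Z^4;|Z|>(1+\eta)z_y)$ are $o(\bar F(y))$. Given $Y>y$, we thus have $|Z|/z_y\to1$, with moments up to order four.

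*The slices.* Put $L=\sqrt{2\log n}$. In probability, $\log\max Y_i\sim L$ in model (1.2), and $\max Y_i\sim cL^q$ in the polynomial model. In both, $\min Y_i=O_p(L)$. Number the slices $0,\dots,S-1$ and let $t_0<\dots<t_S$ be their endpoints. Then $t_s\sim(s/S)t_S$ for $s\ge1$.

Given the two extreme observations, the others are i.i.d. with the law of $(Z,Y)$ given $t_0<Y<t_S$. The variable $n\bar F(t_S)$ is asymptotically exponential, and $\bar F(t_{s+1})/\bar F(t_s)\to_p0$. Therefore, in probability,
$$n\sim n_0\gg n_1\gg\dots\gg n_{S-1}\to\infty .$$
In particular (A-3) holds. For $s\ge1$, the law of $Z$ in slice $s$ has the same limiting normalized moments as its law given $Y>t_s$. The largest observation contributes $o_p(L)$ to $W_{S-1}$. Finally,

$$W_0=n_0^{-1/2}\,n\bar Z-\sum_{s\ge1}\sqrt{n_s/n_0}\;W_s=O_p(1)+\sum_{s\ge1}o_p(1)\,W_s, \tag{5.13}$$

where the coefficients $o_p(1)$ are scalars.

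In the polynomial model, $Z$ is symmetric within each slice. By Lyapunov's theorem, applied conditionally, $W_s/L\to_d(s/S)^{1/q}N_s$ jointly for $s\ge1$. With (5.13) and (5.10), this proves (iii).

In model (1.2), let $a_1$ and $a_2$ be the columns of the matrix with rows $W_0',\dots,W_{S-1}'$. For $s\ge1$, (5.12) shows that entry $s$ of $a_1$ is $\sqrt{n_s}\,L\,(1/3+o_p(1))$. With (5.13), $\|a_1\|/L\to_p\infty$ and $a_1/\|a_1\|\to_p(0,1,0,\dots,0)'$. Since $Z_2$ is symmetric within each slice, Lyapunov's theorem gives
$$a_2/L\to_d\sqrt{2/3}\,(0,N_1,\dots,N_{S-1})'.$$
The largest eigenvalue of $G_n$ is thus equivalent to $\|a_1\|^2$, while $\det G_n=\|a_1\|^2\operatorname{dist}^2(a_2,\mathbb Ra_1)$. Hence
$$\lambda_{\min}(G_n)/L^2\to_d\tfrac23(N_2^2+\dots+N_{S-1}^2),$$
and (5.10) gives (ii).

Both limits are almost surely positive, so $\Delta_n^2\asymp_p\log n$ and $\rho_n\to_p0$. The last assertion follows from Theorem 2.1. □
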